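\documentclass[aos]{imsart}
\RequirePackage{amsthm,amsmath,amsfonts,amssymb}
\RequirePackage[authoryear]{natbib}
\usepackage{enumitem}

\startlocaldefs
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\phib}{\boldsymbol{\phi}}
\newcommand{\cb}{\mathbf c}
\endlocaldefs

\begin{document}

\begin{frontmatter}
\title{The Exact Strength of Optimal Designs for Regression on Lie Groups}
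\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{The Exact Strength of Optimal Designs}

\begin{abstract}
We study linear regression on the Laplace eigenfunctions with eigenvalue at most $\lambda_d$ of a compact connected Lie group. Chakraborty, Dette and Kroll proved that every $14\lambda_d$-design is $\Phi_p$-optimal if $\lambda_d$ is large. We determine the exact threshold $\lambda^\star\le4\lambda_d$ for every group, every $d$ and every choice of blocks of coefficients, and also for normal homogeneous spaces. A zero--one law holds: the worst $D$-, $A$- or $E$-efficiency of a $\lambda$-design is $1$ for $\lambda\ge\lambda^\star$ and $0$ for $\lambda<\lambda^\star$. Conversely, every design that is optimal for all coefficients has strength $4\lambda_d-O(\sqrt{\lambda_d})$. For $0<p<1$ there is a second threshold: the $\Phi_p$-efficiency of $c\lambda_d$-designs is bounded below, uniformly in the group and the model, if and only if $c>2$. For such $c$ and large $d$, the loss of efficiency is exponentially small in the dimension of the group.
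\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Regression models with directions or rotations as predictors occur in shape analysis, crystallography and molecular docking. For example, the scoring function of \citet{Padhorny2016} is a truncated harmonic expansion on $\mathbb S^2\times\SO(3)$. For expansions on spheres, the uniform distribution is an optimal approximate design \citep{Dette2005,Dette2019}. An experiment, however, consists of finitely many observations. It is therefore natural to use a \emph{$\lambda$-design}, that is, a finite set on which every eigenfunction with eigenvalue at most $\lambda$ has the same average as on the whole space. Such sets exist for every \emph{strength} $\lambda$ \citep{Seymour1984}. On a manifold of dimension $r$ their minimal size is of order $\lambda^{r/2}$ \citep{Bondarenko2013,Gariboldi2021}; see \citet{Huang2026} and \citet{Salmon2026} for recent work on lower bounds. Since strength is expensive, one would like to know exactly how much of it is needed.

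The starting point of this paper is the main theorem of \citet{CDK2024}. It states that, for regression on the eigenfunctions with eigenvalue at most $\lambda_d$ of a compact connected Lie group, every $14\lambda_d$-design is $\Phi_p$-optimal, provided that $\lambda_d$ is sufficiently large. These authors point out that the constant $14$ comes from their method, and they obtain constants not exceeding $4$ for tori, $\SU(2)$ and $\SO(3)$ from explicit product formulas. The sphere $\mathbb S^2$ is treated by \citet{Haines2024}. For homogeneous spaces of a group $G$, the product theorem of \citet{Geller2011} leads to the constant $4\dim G$. All of these are sufficient conditions.

This paper has two aims. The first is to find the exact condition. Theorem~\ref{thm:main} gives an explicit number $\lambda^\star\le4\lambda_d$ such that all $\lambda$-designs are optimal if and only if $\lambda\ge\lambda^\star$. There is no assumption on the size of $\lambda_d$, spaces such as $\mathbb S^2\times\SO(3)$ are included, and $\lambda^\star$ depends on which coefficients are to be estimated. The sufficiency part is a short refinement of the highest weight argument of \citet{CDK2024}. The main work is a construction showing that below $\lambda^\star$ the $D$-, $A$- and $E$-efficiencies can be arbitrarily small. We also prove a converse (Theorem~\ref{thm:converse}): optimality for all coefficients forces strength $4\lambda_d-O(\sqrt{\lambda_d})$.

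The second aim is to describe what remains true below the threshold. Theorem~\ref{thm:below} shows that a $c\lambda_d$-design with $c>2$ has an information matrix of rank at least $(1-2/c)D$, where $D$ is the number of parameters, and that its $\Phi_p$-efficiency is bounded below for $0<p<1$. The constant $2$ is sharp. For $2<c<4$ and large $d$, the mean squared deviation of the eigenvalues of this matrix from $1$ is exponentially small in $\dim G$, and we find its exact worst-case order as $c\uparrow4$.

The paper proceeds as follows. Section~\ref{sec:model} introduces the model, and Section~\ref{sec:char} characterizes the optimal designs. Section~\ref{sec:lambda} contains the threshold, its converse and an extension to arbitrary invariant metrics. Section~\ref{sec:below} treats designs of lower strength, and Section~\ref{sec:examples} gives examples. Appendix~\ref{app:lie} collects the facts on Lie groups that we use and proves an auxiliary lemma.

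\section{Designs for linear regression on Lie groups and homogeneous spaces}\label{sec:model}

Let $G$ be a compact connected Lie group with a bi-invariant metric, let $H$ be a closed subgroup, and give $X=G/H$ the quotient metric. Such a metric is called \emph{normal}. The case $H=\{e\}$ is the setting of \citet{CDK2024}. We write $r=\dim X\ge1$, and $\mu_X$ for the invariant probability measure. Let $0=\lambda_0<\lambda_1<\cdots$ be the eigenvalues of $-\Delta$, let $E_{\lambda_j}$ be the eigenspaces, and put
\[
\Pi_\lambda=\bigoplus_{\lambda_j\le\lambda}E_{\lambda_j}.
\]

Let $\{0\}\ne V_1\subseteq V$ be finite-dimensional subspaces of $L^2(X)$ that are invariant under $G$ and under complex conjugation. Put $s=\dim V_1$ and $D=\dim V$. Let $\lambda_{V_1}$ and $\lambda_V$ be the largest eigenvalues of $-\Delta$ on these spaces, and assume $\lambda_V>0$. The principal case, and the one considered by \citet{CDK2024}, is
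\begin{equation}\label{eq:band}
V=\Pi_{\lambda_d},\qquad V_1=E_{\lambda_{k_0}}\oplus\cdots\oplus E_{\lambda_{k_q}},\qquad 0\le k_0<\cdots<k_q\le d .
\end{equation}
Choose a real orthonormal basis $\phib=(\phi_1,\ldots,\phi_D)^\top$ of $V$ whose first $s$ elements span $V_1$. We consider the model
\[
\mathbf E[Y|x]=\phib^\top(x)\cb
\]
with independent errors of equal variance. The parameter of interest is $K^*\cb=(c_1,\ldots,c_s)^\top$. Any other orthonormal basis of this type, real or complex, gives the same values of the criteria below.

An approximate design is a probability measure $\xi$ on $X$. Its information matrix is $M(\xi)=\int\phib\phib^*\dd\xi$, which we also view as an operator on $V$. The information matrix $C_K(\xi)$ for $K^*\cb$ is the Schur complement in $M(\xi)$ defined by
\begin{equation}\label{eq:schur}
\langle C_K(\xi)f_1,f_1\rangle=\min_{f_2\in V\ominus V_1}\int|f_1+f_2|^2\dd\xi,\qquad f_1\in V_1 .
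\end{equation}
It is nonsingular exactly when $K^*\cb$ is estimable, and it then equals $(K^*M(\xi)^-K)^{-1}$ \citep[Chapter~3]{Pukelsheim2006}. We normalize the criteria of \citet{Kiefer1974} as
\[
\Phi_p(\xi)=\Big(\frac1s\tr C_K(\xi)^p\Big)^{1/p},\qquad-\infty\le p<1 .
\]
As usual, $\Phi_0=(\det C_K)^{1/s}$ and $\Phi_{-\infty}=\lambda_{\min}(C_K)$, and $\Phi_p=0$ for $p\le0$ if $C_K$ is singular. The values $p=0,-1,-\infty$ give the $D$-, $A$- and $E$-criteria. Finally, $\Phi_{E_j}(\xi)$ is the sum of the $j$ smallest eigenvalues of $M(\xi)$.

\section{Characterization of the optimal designs}\label{sec:char}

We call $\xi$ \emph{exact on} a function space $W$ if $\int f\dd\xi=\int f\dd\mu_X$ for all $f\in W$. Put
\[
U=\operatorname{span}\{fg:f\in V_1,\ g\in V\}.
\]
For the model \eqref{eq:band}, the optimality of $\mu_X$ is Theorem~3.1 of \citet{CDK2024}. We also need the case of equality, which follows from the trace argument of \citet{Kiefer1975}.

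\begin{proposition}\label{prop:char}
Let $-\infty\le p<1$. Then $\Phi_p(\xi)\le1$ for every design $\xi$, with equality if and only if $\xi$ is exact on $U$. If $V_1=V$, such a design is also $\Phi_{E_j}$-optimal for every $j$.
\end{proposition}

\begin{proof}
The function $\sum_{i\le s}\phi_i^2$ is $G$-invariant and has integral $s$, so it equals $s$. Hence the upper left $s\times s$ block $M_{11}$ of $M(\xi)$ has trace $s$. By \eqref{eq:schur} we have $C_K\preceq M_{11}$, and the inequality between power means gives
\[
\Phi_p(\xi)\le s^{-1}\tr C_K\le s^{-1}\tr M_{11}=1 .
\]
Equality holds if and only if $C_K=M_{11}=I_s$. Moreover, $C_K=M_{11}$ means that $f_2=0$ is always a minimizer in \eqref{eq:schur}, that is, that the off-diagonal block $M_{12}$ vanishes. The conditions $M_{11}=I_s$ and $M_{12}=0$ say precisely that $\xi$ is exact on $U$. For the last assertion, $\tr M(\xi)=D$ implies $\Phi_{E_j}(\xi)\le j$, with equality when $M(\xi)=I_D$.
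\end{proof}

Thus $\Phi_p(\xi)$ is the $\Phi_p$-efficiency of $\xi$. Note that the proposition does not involve the metric.

\section{$\lambda$-designs and the threshold for $\Phi_p$-optimality}\label{sec:lambda}

\begin{definition}
Let $\lambda>0$. A finite non-empty set $S\subset X$ is a \emph{$\lambda$-design} if the uniform distribution $\mu_S$ on $S$ is exact on $\Pi_\lambda$.
\end{definition}

To pass from measures to sets we use the main theorem of \citet{Seymour1984}:
\begin{enumerate}[label=(SZ)]
\item If $\xi$ is a probability measure of full support on a path-connected space, and $W$ is a finite-dimensional space of continuous integrable functions, then there is a finite set $S$ with $\int f\dd\mu_S=\int f\dd\xi$ for all $f\in W$.
\end{enumerate}

Fix a maximal torus $T\subseteq G$ and a system of positive roots, with half sum $\rho$. On an irreducible subspace of $L^2(X)$ with highest weight $\alpha$, the operator $-\Delta$ acts as the scalar
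\[
Q(\alpha)=\|\alpha\|^2+2\langle\alpha,\rho\rangle .
\]
We use this formula for all vectors $\alpha$, dominant or not. Let $P(V)$ be the set of highest weights occurring in $V$, and define
\begin{equation}\label{eq:star}
\lambda^\star=\max\{Q(\alpha+\beta):\alpha\in P(V_1),\ \beta\in P(V)\}.
\end{equation}

\begin{theorem}\label{thm:main}
For every model of Section~\ref{sec:model}, the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item If $\lambda\ge\lambda^\star$, every $\lambda$-design is $\Phi_p$-optimal for $K^*\cb$, for all $p\in[-\infty,1)$. Moreover,
\[
\lambda^\star\le\big(\sqrt{\lambda_{V_1}}+\sqrt{\lambda_V}\big)^2\le4\lambda_V .
\]
\item If $0<\lambda<\lambda^\star$, then
\[
\inf\{\Phi_p(\mu_S):S\text{ is a $\lambda$-design}\}=0\qquad\text{for all }p\in[-\infty,0].
\]
In particular, some $\lambda$-design is $\Phi_p$-optimal for no $p<1$.
\item Let $V_1=V$. Then
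\[
4\lambda_V-4\|\rho\|\sqrt{\lambda_V}\le\lambda^\star=\max_{\alpha\in P(V)}Q(2\alpha)\le4\lambda_V .
\]
For $\lambda\ge\lambda^\star$, every $\lambda$-design has information matrix $I_D$ and is $\Phi_{E_j}$-optimal for all $j$. For $0<\lambda<\lambda^\star$, some $\lambda$-design has a singular information matrix.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the facts (L1)--(L3) of Appendix~\ref{app:facts}.

\emph{Part (a).} Multiplication maps $V_1\otimes V$ equivariantly onto $U$. Hence $U\subseteq\Pi_{\lambda^\star}$ by (L1) and (L3), and Proposition~\ref{prop:char} gives optimality. For dominant $\alpha$ we have $\langle\alpha,\rho\rangle\ge0$, so that $\|\alpha\|^2\le Q(\alpha)$. Therefore
\[
Q(\alpha+\beta)=Q(\alpha)+Q(\beta)+2\langle\alpha,\beta\rangle\le\big(\sqrt{Q(\alpha)}+\sqrt{Q(\beta)}\big)^2
\]
for dominant $\alpha,\beta$, which proves the bound on $\lambda^\star$.

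\emph{Part (b).} We say that a function $f$ has weight $\omega$ if $f(t^{-1}x)=\ee^{\omega}(t)f(x)$ for all $t\in T$, where $\ee^\omega$ is the character associated with $\omega$. Weights add under multiplication and change sign under conjugation. A function of nonzero weight has integral zero with respect to every $T$-invariant measure. Let $\Omega$ be the finite set of weights occurring in $\Pi_\lambda$. Then
\begin{equation}\label{eq:weights}
\Omega=-\Omega,\qquad Q(\omega)\le\lambda\quad(\omega\in\Omega),
\end{equation}
by conjugation and (L2). We also note that $Q$ is convex, and that $Q(j\omega)\ge jQ(\omega)$ for all $j\ge1$ and all $\omega$.

Let $\alpha,\beta$ attain the maximum in \eqref{eq:star}, and let $h_\alpha\in V_1$ and $h_\beta\in V$ be corresponding highest weight vectors. The function $\re h_\alpha$ belongs to $V_1$. After multiplying $h_\alpha$ by a scalar, we may assume that $\re h_\alpha\ne0$. We distinguish two cases.

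\emph{Case 1: $Q(2\alpha)>\lambda$.} We construct a $\lambda$-design on which $\re h_\alpha$ vanishes. By \eqref{eq:weights}, no nonzero integer multiple of $2\alpha$ lies in $\Omega$. The characters of $T$ that are trivial on $\ker\ee^{2\alpha}$ are the powers of $\ee^{2\alpha}$. So $\ee^\omega$ is nontrivial on $\ker\ee^{2\alpha}$ for every $\omega\in\Omega\setminus\{0\}$. Elements of finite order are dense in this compact abelian Lie group. Hence it has a finite subgroup $\Gamma$ on which all these characters are nontrivial. Decomposing $f$ into weight vectors, we obtain
\begin{equation}\label{eq:gamma}
\frac1{|\Gamma|}\sum_{t\in\Gamma}f(tx)=\int_Tf(tx)\dd t,\qquad f\in\Pi_\lambda,\ x\in X .
\end{equation}

The principal $T$-orbits fill an open subset of $X$ of full measure, and they form a connected manifold \citep[Section~IV.3]{Bredon1972}. Since $T$ is abelian, all their points have the same stabilizer $T_0$. Apply (SZ) on this orbit manifold. We get points $x_1,\ldots,x_m$, in distinct principal orbits, whose uniform distribution is exact on the $T$-invariant functions in $\Pi_\lambda$. As $\alpha\ne0$, we can move each $x_i$ within its orbit so that $\re h_\alpha(x_i)=0$. Put
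\[
S=\Gamma x_1\cup\cdots\cup\Gamma x_m .
\]
The sets $\Gamma x_i$ are disjoint and all have $|\Gamma|/|\Gamma\cap T_0|$ elements. The right-hand side of \eqref{eq:gamma} is a $T$-invariant element of $\Pi_\lambda$ with the same integral as $f$. Thus $S$ is a $\lambda$-design. Since $\ee^\alpha=\pm1$ on $\Gamma$, the function $\re h_\alpha$ vanishes on $S$. By \eqref{eq:schur}, the matrix $C_K(\mu_S)$ is singular.

\emph{Case 2: $Q(2\alpha)\le\lambda$.} Here we nearly confound $\re h_\alpha$ with a nuisance function. The convex function
\[
y\mapsto Q\big(\alpha+\beta+y(\beta-\alpha)\big)
\]
is at most $\lambda$ at $y=-1$ and equals $\lambda^\star>\lambda$ at $y=0$. It is therefore strictly increasing on $[0,\infty)$, which has two consequences. First, $Q(2\beta)>\lambda^\star$, so $\beta\notin P(V_1)$. Hence $h_\beta$, and with it $\bar h_\beta$, is orthogonal to $V_1$. Second, taking $y=k/j$ and using $Q(j\omega)\ge jQ(\omega)$ and \eqref{eq:weights}, we find
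\begin{equation}\label{eq:cone}
j(\alpha+\beta)+k(\beta-\alpha)\notin\Omega\qquad\text{for all integers }j\ge1,\ k\ge0 .
\end{equation}

The function $h_\beta$ is real analytic, so the $T$-invariant set $\{h_\beta\ne0\}$ has full measure. The mean of a random vector lies in the convex hull of the values it takes on any event of probability one. Hence some finitely supported probability measure on $\{h_\beta\ne0\}$ is exact on $\Pi_\lambda$. Let $\xi_0$ be its average over $T$. This measure is $T$-invariant, is exact on $\Pi_\lambda$, and has compact support in $\{h_\beta\ne0\}$. Choose $\varepsilon>0$ with $\varepsilon|h_\alpha|\le|h_\beta|/2$ on the support. Put $h=h_\beta+\varepsilon h_\alpha$, and define on the support
\[
u=\frac h{\bar h}=\frac{h_\beta+\varepsilon h_\alpha}{\bar h_\beta}\sum_{k\ge0}\Big(-\varepsilon\frac{\bar h_\alpha}{\bar h_\beta}\Big)^k .
\]
The functions $h_\beta/\bar h_\beta$, $h_\alpha/\bar h_\beta$ and $\bar h_\alpha/\bar h_\beta$ have the weights $2\beta=(\alpha+\beta)+(\beta-\alpha)$, $\alpha+\beta$ and $\beta-\alpha$, respectively. So for $j\ge1$, the power $u^j$ is a uniformly convergent sum of functions whose weights are listed in \eqref{eq:cone}. Since $\Omega=-\Omega$ and $u^{-j}=\overline{u^j}$, it follows that
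\begin{equation}\label{eq:orth}
\int u^jF\dd\xi_0=0\qquad\text{for all }F\in\Pi_\lambda,\ j\in\mathbb Z\setminus\{0\}.
\end{equation}

For $0<\theta<1$ define the positive measure
\[
\xi_\theta=\frac{1-\theta^2}{|1+\theta u|^2}\,\xi_0=\sum_{j\in\mathbb Z}(-\theta)^{|j|}u^j\,\xi_0 .
\]
By \eqref{eq:orth}, it is a probability measure that is exact on $\Pi_\lambda$, and $\int u\dd\xi_\theta=-\theta$. The function $f=h+\bar h\in V$ satisfies $|f|=|h|\,|1+u|$ on the support, and so
\[
\int|f|^2\dd\xi_\theta\le\|h\|_\infty^2\int|1+u|^2\dd\xi_\theta=2(1-\theta)\|h\|_\infty^2 .
\]
Now apply (SZ) to the measure $\theta\xi_\theta+(1-\theta)\mu_X$ and the space spanned by $\Pi_\lambda$ and $|f|^2$. This gives $\lambda$-designs $S_\theta$ with $\int|f|^2\dd\mu_{S_\theta}\to0$ as $\theta\uparrow1$. The projection of $f$ onto $V_1$ is $2\varepsilon\re h_\alpha$, which is nonzero and does not depend on $\theta$. By \eqref{eq:schur}, the smallest eigenvalue of $C_K(\mu_{S_\theta})$ tends to $0$. All its eigenvalues are at most $s$. Hence $\Phi_p(\mu_{S_\theta})\le\Phi_0(\mu_{S_\theta})\to0$ for $p\le0$.

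The last assertion of (b) follows from Proposition~\ref{prop:char}, by which optimality does not depend on $p$.

\emph{Part (c).} By convexity, $Q(\alpha+\beta)\le\max\{Q(2\alpha),Q(2\beta)\}$, so the maximum in \eqref{eq:star} is attained with $\beta=\alpha$. For $\lambda<\lambda^\star$ we are thus in Case~1, which gives a singular information matrix. If $\alpha\in P(V)$ satisfies $Q(\alpha)=\lambda_V$, then
\[
Q(2\alpha)=4Q(\alpha)-4\langle\alpha,\rho\rangle\ge4\lambda_V-4\|\rho\|\sqrt{\lambda_V}.
\]
The remaining assertions follow from (a) and Proposition~\ref{prop:char}.
\end{proof}

\begin{remark}
The measures $\xi_\theta$ imitate the measures that \citet{Clark1972} associated with an inner function on the disc. Condition \eqref{eq:cone} takes the place of analyticity.
\end{remark}

Theorem~\ref{thm:main} concerns all designs of a given strength. One could still hope that a specially chosen design of much lower strength is optimal. The next result rules this out.

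\begin{theorem}\label{thm:converse}
There is a constant $b_X$, depending only on $X$, with the following property. Let $V=\Pi_{\lambda_d}$ and $V_1=\Pi_{\lambda_k}$ with $k\le d$. If $\xi$ is $\Phi_p$-optimal for some $p<1$, then $\xi$ is exact on $\Pi_\lambda$ whenever
\[
\sqrt\lambda\le\sqrt{\lambda_k}+\sqrt{\lambda_d}-b_X .
\]
\end{theorem}

\begin{proof}
Let $h_1,\ldots,h_m$ be the generators in (L4), with weights $\omega_1,\ldots,\omega_m$. Put $b=\|\rho\|+\sum_i\|\omega_i\|$ and $b_X=2b$. By Proposition~\ref{prop:char} it suffices to show that $\Pi_\lambda\subseteq U$. Since $U$ is $G$-invariant, it is enough to consider highest weight vectors. By (L4), we may restrict attention to monomials $F=\prod_ih_i^{n_i}$ whose weight $\tau=\sum_in_i\omega_i$ satisfies $Q(\tau)\le\lambda$. If $\tau=0$, then $F$ is constant and lies in $U$. Otherwise, choose $\theta\in[0,1]$ with
\[
\theta\|\tau\|=\min\big\{\|\tau\|,(\sqrt{\lambda_k}-b)_+\big\}.
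\]
Factor $F$ into monomials as $F=F_1F_2$, where $F_1=\prod_ih_i^{\lfloor\theta n_i\rfloor}$. The factors are highest weight vectors; call their weights $\alpha$ and $\beta$.

If $\theta=0$, then $F_1=1$. If $\theta>0$, then
\[
\sqrt{Q(\alpha)}\le\|\alpha\|+\|\rho\|\le\theta\|\tau\|+b\le\sqrt{\lambda_k}.
\]
In both cases $F_1\in V_1$. If $\theta=1$, then $F_2=1$. If $\theta<1$, then $\theta\|\tau\|\ge\sqrt{\lambda_k}-b$. Together with $\|\tau\|\le\sqrt\lambda$, this gives
\[
\sqrt{Q(\beta)}\le(1-\theta)\|\tau\|+b\le\sqrt\lambda-\sqrt{\lambda_k}+2b\le\sqrt{\lambda_d}.
\]
In both cases $F_2\in V$. Hence $F\in U$.
\end{proof}

\begin{remark}
Let $V_1=V=\Pi_{\lambda_d}$. For large $d$, the two proofs show that
\[
\Pi_{(2\sqrt{\lambda_d}-b_X)^2}\subseteq U\subseteq\Pi_{4\lambda_d}.
\]
By Weyl's law, optimality therefore amounts to $(2^r+o(1))D$ independent linear conditions, whereas a $14\lambda_d$-design has to satisfy $(14^{r/2}+o(1))D$. On a group, \citet{Gariboldi2021} provide equal-weight rules exact on $\Pi_\lambda$ for every sample size $n\ge C_G\lambda^{r/2}$. Theorem~\ref{thm:main} lowers the resulting sufficient sample size by the factor $(7/2)^{r/2}$. We do not determine the smallest size of an optimal design.
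\end{remark}

So far the metric has been normal. Any invariant metric on $G/H$ is comparable with a normal one, and the comparison constant determines how much strength suffices.

\begin{proposition}\label{prop:metric}
Let $\mathsf g$ be a $G$-invariant metric on $G/H$ with $\mathsf g_0\le\mathsf g\le\kappa\mathsf g_0$ for a normal metric $\mathsf g_0$. Define the model \eqref{eq:band} and $\lambda$-designs by the Laplacian of $\mathsf g$. Then every $4\kappa\lambda_d$-design is $\Phi_p$- and $\Phi_{E_j}$-optimal for all $p<1$ and all $j$. For each $\kappa\ge1$, the constant $4\kappa$ is best possible, already for a left-invariant metric on $\SU(2)$.
\end{proposition}

\begin{proof}
Let $\Pi^0_\lambda$ refer to $\mathsf g_0$. The eigenspaces for $\mathsf g$ are $G$-invariant, so by (L1) the two Laplacians have a common eigenbasis. Both metrics have normalized volume $\mu_X$. Comparing the Dirichlet forms, we see that the eigenvalues $\lambda$ and $\lambda^0$ of a common eigenfunction satisfy $\lambda\le\lambda^0\le\kappa\lambda$. Thus $\Pi_{\lambda_d}\subseteq\Pi^0_{\kappa\lambda_d}$. By the proof of Theorem~\ref{thm:main}(a), products of two elements of this space lie in $\Pi^0_{4\kappa\lambda_d}\subseteq\Pi_{4\kappa\lambda_d}$. Now apply Proposition~\ref{prop:char}.

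For sharpness, take the round sphere $\SU(2)=\mathbb S^3\subset\mathbb C^2$ and multiply the metric by $\kappa$ along the Hopf fibres. A harmonic polynomial of bidegree $(k,l)$ then has eigenvalue
\[
(k+l)(k+l+2)-(1-\kappa^{-1})(k-l)^2 .
\]
Choose $d$ with $\lambda_d=k^2/\kappa+2k$, and let $V_1=V$. Then $z_1^k,\bar z_2^k\in V$, and $F=z_1^k\bar z_2^k\in U$ has eigenvalue $4k(k+1)$. For $\lambda<4k(k+1)$, the probability measure $(1+\re F)\mu_X$ has full support and is exact on $\Pi_\lambda$, but not on $U$. By (SZ) there is a $\lambda$-design that is not optimal. Finally, $4k(k+1)/\lambda_d\to4\kappa$ as $k\to\infty$.
\end{proof}

\section{Efficiency of $\lambda$-designs below the threshold}\label{sec:below}

We return to normal metrics and take $V_1=V$. The criteria with $p\le0$ vanish as soon as a single eigenvalue of $M(\xi)$ does. To describe the eigenvalues as a whole, recall that their mean is $1$ and consider their variance
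\[
\eta(\xi)=\frac1D\|M(\xi)-I_D\|_{\mathrm{HS}}^2=\frac1D\tr M(\xi)^2-1 .
\]
The inequalities of Cauchy--Schwarz and H\"older give
\begin{equation}\label{eq:holder}
\operatorname{rank}M(\xi)\ge\frac D{1+\eta(\xi)},\qquad\Phi_p(\xi)\ge(1+\eta(\xi))^{-(1-p)/p}\quad(0<p<1).
\end{equation}
Let $w_r(t)$ be the fraction of a unit ball in $\mathbb R^r$ that is covered by a translate at distance $t$. It vanishes for $t\ge2$, and
\begin{equation}\label{eq:overlap}
w_r(t)=\frac1{\mathrm B(\frac{r+1}2,\frac12)}\int_0^{1-t^2/4}v^{(r-1)/2}(1-v)^{-1/2}\dd v,\qquad0\le t\le2 .
\end{equation}

\begin{theorem}\label{thm:below}
Let $V_1=V$.
\begin{enumerate}[label=(\alph*)]
\item If $c>2$, every $c\lambda_V$-design $S$ satisfies $\eta(\mu_S)\le2/(c-2)$. Consequently,
\[
\operatorname{rank}M(\mu_S)\ge\Big(1-\frac2c\Big)D,\qquad\Phi_p(\mu_S)\ge\Big(1-\frac2c\Big)^{(1-p)/p}\quad(0<p<1).
\]
For $c=2$ and every $p<1$, the infimum of $\Phi_p(\mu_S)$ over all groups, all models $V=\Pi_{\lambda_d}$ and all $c\lambda_d$-designs is $0$.
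\item Let $X=G$ have dimension $r$, and let $2<c<4$. Let $\eta_d(c)$ be the supremum of $\eta(\mu_S)$ over all $c\lambda_d$-designs in the model $V=\Pi_{\lambda_d}$. Then
\[
\frac{w_r(\sqrt c)}2\le\liminf_{d\to\infty}\eta_d(c)\le\limsup_{d\to\infty}\eta_d(c)\le\ee\max\Big\{\frac2{c-2},\frac{r+3}2\Big\}\Big(2-\frac c2\Big)^{(r+1)/2}.
\]
For fixed $r$, both bounds are of order $(4-c)^{(r+1)/2}$ as $c\uparrow4$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (a).} Write $M=M(\mu_S)$ and $\eta=\eta(\mu_S)$. Let $Y_1,Y_2,\ldots$ be the skew-adjoint operators on $V$ given by an orthonormal basis of the Lie algebra of $G$. By (L1), $\sum_aY_a^*Y_a=\sum_aY_aY_a^*\preceq\lambda_VI$. On $\End(V)$, with the Hilbert--Schmidt inner product, consider the self-adjoint operator
\[
\mathcal CA=-\sum_a[Y_a,[Y_a,A]] .
\]
It commutes with $A\mapsto A^*$. The map $A\mapsto\sigma_A=\phib^*A\phib$ intertwines the conjugation action of $G$ with translation of functions. Hence $\sigma_{\mathcal CA}=-\Delta\sigma_A$. If $A$ is an eigenvector of $\mathcal C$ with eigenvalue at most $c\lambda_V$, then $\sigma_A\in\Pi_{c\lambda_V}$, and so
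\[
\tr\big(A(M-I)\big)=\int\sigma_A\dd\mu_S-\int\sigma_A\dd\mu_X=0 .
\]
Thus $M-I$ is orthogonal to all these eigenvectors. It follows that
\begin{align*}
c\lambda_V\|M-I\|_{\mathrm{HS}}^2&\le\sum_a\|Y_aM-MY_a\|_{\mathrm{HS}}^2\\
&=2\sum_a\tr(Y_a^*Y_aM^2)-2\sum_a\tr(M\,Y_a^*MY_a)\le2\lambda_V\tr M^2 .
\end{align*}
The last step uses that $M$ and $Y_a^*MY_a$ are non-negative definite. We have shown that $c\eta\le2(1+\eta)$, which is the asserted bound. Its consequences follow from \eqref{eq:holder}. The example for $c=2$ is given in Section~\ref{sec:tori}.

\emph{Part (b), upper bound.} Let $\eta^R$ denote the functional $\eta$ for the model $\Pi_{R^2}$, and put $t_\tau=\sqrt{Q(\tau)}/R$. By Lemma~\ref{lem:kernel},
\begin{equation}\label{eq:expand}
\eta^R(\xi)=\sum_{\tau\ne0}a_R(\tau)\,b_\xi(\tau),
\end{equation}
where $\tau$ runs over the highest weights of $G$. The numbers $b_\xi(\tau)\ge0$ do not depend on $R$. The numbers $a_R(\tau)\ge0$ vanish for $t_\tau>2$, and $a_R(\tau)=w_r(t_\tau)+o(1)$ uniformly in $\tau$ as $R\to\infty$.

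Let $R^2=\lambda_d$, let $0<\delta<c-2$, and put $\gamma=c/(2+\delta)>1$. Let $S$ be a $cR^2$-design. Only the terms with $\sqrt c<t_\tau\le2$ contribute to $\eta^R(\mu_S)$. We compare them with the corresponding terms for the larger model $\Pi_{\gamma R^2}$, for which part (a) gives
\[
\eta^{\sqrt\gamma R}(\mu_S)\le2/\delta .
\]
The substitution $v=zv'$ shows that $z^{-(r+1)/2}\int_0^zv^{(r-1)/2}(1-v)^{-1/2}\dd v$ increases with $z$. By \eqref{eq:overlap}, for $\sqrt c\le t\le2$ we therefore have
\[
\frac{w_r(t)}{w_r(t/\sqrt\gamma)}\le\Big(\frac{4-t^2}{4-t^2/\gamma}\Big)^{(r+1)/2}\le\Big(\frac{4-c}{2-\delta}\Big)^{(r+1)/2}=:\vartheta .
\]
On this range $w_r(t/\sqrt\gamma)\ge w_r(2/\sqrt\gamma)>0$. Hence $a_R(\tau)\le(\vartheta+o(1))\,a_{\sqrt\gamma R}(\tau)$, uniformly over the contributing $\tau$. Inserting this in \eqref{eq:expand}, we obtain
\[
\limsup_{d\to\infty}\eta_d(c)\le\frac2\delta\Big(\frac{4-c}{2-\delta}\Big)^{(r+1)/2}.
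\]
Now let $\delta\uparrow\min\{c-2,4/(r+3)\}$. For such $\delta$ we have $(1-\delta/2)^{-(r+1)/2}\le(1+\frac2{r+1})^{(r+1)/2}\le\ee$, which gives the upper bound.

\emph{Part (b), lower bound.} Fix $t\in(\sqrt c,2)$ and put $\psi=t\operatorname{dist}(e,\cdot)$. This function is smooth, with $|\nabla\psi|=t$, on an open set $O$ of full measure. For $\varphi\in C_c^\infty(O)$,
\begin{equation}\label{eq:wkb}
(-\Delta-t^2R^2)(\varphi\,\ee^{\ii R\psi})=(R\,L\varphi-\Delta\varphi)\,\ee^{\ii R\psi},\qquad L\varphi=-\ii(2\nabla\psi\cdot\nabla\varphi+\varphi\Delta\psi).
\end{equation}
Let $v$ be a normalized eigenfunction with eigenvalue $\lambda\le cR^2$. Pairing \eqref{eq:wkb} with $v$ gives
\[
\langle\varphi\,\ee^{\ii R\psi},v\rangle=\frac{\langle(R\,L\varphi-\Delta\varphi)\,\ee^{\ii R\psi},v\rangle}{\lambda-t^2R^2}.
\]
The denominator has modulus at least $(t^2-c)R^2$. By iteration, the left-hand side is $O(R^{-N})$ for every $N$, uniformly in $v$.

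Fix $\varphi$ with $0\le\varphi<1$. Let $f_R=\varphi\cos(R\psi)$, and let $f_R^0$ be its orthogonal projection onto $\Pi_{cR^2}$. This space has dimension $O(R^r)$, and its elements satisfy $\|F\|_\infty^2\le\dim(\Pi_{cR^2})\|F\|_2^2$. Hence $\|f_R^0\|_\infty\to0$. For large $R$,
\[
\xi_R=(1+f_R-f_R^0)\mu_G
\]
is therefore a probability measure of full support that is exact on $\Pi_{cR^2}$.

By \eqref{eq:wkb}, $\|(-R^{-2}\Delta-t^2)f_R\|_2\to0$. So the spectral mass of $f_R$ concentrates on the $\tau$ with $t_\tau$ near $t$. Moreover, $\|f_R\|_2^2\to\frac12\int\varphi^2\dd\mu_G$ by the Riemann--Lebesgue lemma. Lemma~\ref{lem:kernel} now yields
\[
\eta^R(\xi_R)\longrightarrow\tfrac12w_r(t)\int\varphi^2\dd\mu_G .
\]
By (SZ), there is a $cR^2$-design with the same information matrix as $\xi_R$. Letting $\int\varphi^2\dd\mu_G\uparrow1$ and $t\downarrow\sqrt c$ completes the proof.
\end{proof}

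\begin{remark}
The proof of (a) is a matrix version of the method of \citet{Yudin1997} for bounding the size of designs; see also \citet{Eidelstein2010} and the use of the Casimir operator on $\End(V)$ by \citet{Salmon2026}. The two bounds in (b) are both exponentially small in $r$, but with different rates, and we leave the exact rate open.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Designs on tori}\label{sec:tori}

On a torus we have $\rho=0$, so $\lambda^\star=4\lambda_d$ when all coefficients are estimated. An individual optimal design can have slightly lower strength. On the standard torus $(\mathbb S^1)^3$ with $d=1$, the seven points $(\zeta,\zeta^2,\zeta^3)$ with $\zeta^7=1$ have information matrix $I_7$. However, the eigenfunction $z_1z_2\bar z_3$, with eigenvalue $3<\lambda^\star$, equals $1$ at all of them. So the term $b_X$ in Theorem~\ref{thm:converse} cannot be omitted.

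Next we complete the proof of Theorem~\ref{thm:below}(a). For $k\ge3$, let
\[
G=\{z\in(\mathbb S^1)^k:z_1\cdots z_k=1\},\qquad S=\{(\zeta,\ldots,\zeta):\zeta^k=1\}.
\]
The characters of $G$ form the lattice $A_{k-1}^*$, and their eigenvalues are their squared norms. The shortest nonzero vectors correspond to the $2k$ functions $z_j^{\pm1}$. Thus $\lambda_1=(k-1)/k$, and the model with $d=1$ has $D=2k+1$ parameters. The characters that are trivial on $S$ form the root lattice $A_{k-1}$, whose minimal squared norm is $2$. Hence $S$ is a $c\lambda_1$-design for every $c<c_k=2k/(k-1)$, and in particular for $c=2$.

On $S$ the regression functions reduce to $1$, $k$ copies of $\zeta$, and $k$ copies of $\bar\zeta$. The nonzero eigenvalues of $M(\mu_S)$ are therefore $1,k,k$. So $\Phi_p(\mu_S)=0$ for $p\le0$, and for $0<p<1$
\[
\Phi_p(\mu_S)=\Big(\frac{1+2k^p}{2k+1}\Big)^{1/p}\longrightarrow0\qquad(k\to\infty).
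\]
For the product design $S^m\subset G^m$ with $d=1$, the same computation gives $1+\eta=(1+2k^2m)/(1+2km)$. As $m\to\infty$, we get $\eta\to k-1=2/(c_k-2)$. Hence the numerator $2$ in the bound $2/(c-2)$ cannot be reduced either.

\subsection{Designs on $\SU(2)$ and $\SO(3)$}

View $\SU(2)=\mathbb S^3$ and $\SO(3)=\mathbb S^3/\{\pm1\}$ as homogeneous spaces of $\SO(4)$. Each $E_{\lambda_j}$ is then irreducible, with highest weight vector $h^j$ for a single function $h$. For $V=\Pi_{\lambda_d}$ and $V_1=\Pi_{\lambda_k}$, it follows that $U=\Pi_{\lambda_{k+d}}$. So a set is optimal if and only if it is a $\lambda_{k+d}$-design.

\citet{CDK2024} consider the estimation of the first $14$ of the $55$ coefficients on $\SU(2)$, that is, $k=2$ and $d=4$. They use a numerically computed $\lambda_8$-design with $97$ points. For this problem $\lambda^\star=\lambda_6$. The binary octahedral group is a $\lambda_7$-design, because its first nonconstant invariant polynomial has degree $8$. Its $48$ elements therefore form an exactly optimal design for these coefficients, and even for the first $30$, although the model has more parameters than the design has points.

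\subsection{Designs on $\SO(N)$}

Let $N\ge3$, and scale the metric so that the highest weight $\alpha$ of the defining representation has norm one. Then $\lambda_1=Q(\alpha)=N-1$ and $Q(2\alpha)=2N$. For $d=1$ and $V_1=V$, we obtain $\lambda^\star/\lambda_1=2N/(N-1)$, which is close to $2$ for large $N$. For fixed $N$, the ratio $\lambda^\star/\lambda_d$ tends to $4$ as $d\to\infty$.

On $\SO(10)$, for instance, and for all large $d$, some $3\lambda_d$-design has a singular information matrix. Nevertheless, Theorem~\ref{thm:below}(b) with $r=45$ shows that every $3\lambda_d$-design has $\eta<10^{-5}$ once $d$ is large.

\subsection{Designs on $\mathbb S^2\times\SO(3)$}

Scale the factors so that the eigenvalues are $\ell(\ell+1)+\ell'(\ell'+1)$. The model with $\ell\le L$ and $\ell'\le L'$, which is motivated by the docking problem of Section~\ref{sec:intro}, is not of the form \eqref{eq:band} in general. Theorem~\ref{thm:main} applies to it all the same. If the coefficients of interest are those with $\ell\le k$ and $\ell'\le k'$, then
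\[
\lambda^\star=(L+k)(L+k+1)+(L'+k')(L'+k'+1).
\]
For all $90$ coefficients of the model with $L=2$ and $L'=1$, this gives $\lambda^\star=26$, while $\lambda_V=8$.

\appendix

\section{Lie groups}\label{app:lie}

\subsection{Basic facts}\label{app:facts}

We refer to \citet{Hall2015} for highest weight theory. We write $\tau\le\sigma$ if $\sigma-\tau$ is a sum of positive roots. If $\tau\le\sigma$ and both are dominant, then
\begin{equation}\label{eq:mono}
Q(\sigma)-Q(\tau)=\langle\sigma-\tau,\sigma+\tau+2\rho\rangle\ge0 .
\end{equation}

\begin{enumerate}[label=(L\arabic*)]
\item For a normal metric, $\Delta$ is the Casimir operator $\sum_aY_a^2$ of the action of $G$. Hence $-\Delta$ acts by $Q(\alpha)$ on an irreducible subspace with highest weight $\alpha$.

\item Every weight $\omega$ of the irreducible representation with highest weight $\alpha$ satisfies $Q(\omega)\le Q(\alpha)$. Indeed, the dominant Weyl conjugate $\omega^+$ has the same norm as $\omega$, and $\omega\le\omega^+\le\alpha$. The first relation gives $Q(\omega)\le Q(\omega^+)$, and \eqref{eq:mono} gives $Q(\omega^+)\le Q(\alpha)$.

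\item Every highest weight $\tau$ in the tensor product of the representations with highest weights $\alpha$ and $\beta$ satisfies $\tau\le\alpha+\beta$. By \eqref{eq:mono}, $Q(\tau)\le Q(\alpha+\beta)$.

\item The highest weight vectors in $L^2(X)$ span an algebra that is graded by weight. It is generated by finitely many highest weight vectors. This is the theorem of Had\v{z}iev and Grosshans on invariants of a maximal unipotent subgroup \citep[Section~9]{Grosshans1997}, applied to the finitely generated algebra of $G$-finite functions on $X$.
\end{enumerate}

\subsection{Details for the proof of Theorem~\ref{thm:below}}

Let $X=G$. Let $\pi_\tau$ be the irreducible unitary representation with highest weight $\tau$, and let $\chi_\tau$ and $d_\tau$ be its character and dimension. Put $D_R=\dim\Pi_{R^2}$ and $k_R=\sum_{Q(\tau)\le R^2}d_\tau\chi_\tau$. The function $k_R$ is real, and $k_R(x^{-1}y)$ is the reproducing kernel of $\Pi_{R^2}$. Define
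\[
a_R(\tau)=\int\frac{\bar\chi_\tau}{d_\tau}\,\frac{k_R^2}{D_R}\dd\mu_G,\qquad b_\xi(\tau)=d_\tau\Big\|\int\pi_\tau\dd\xi\Big\|_{\mathrm{HS}}^2 .
\]

\begin{lemma}\label{lem:kernel}
With these definitions, \eqref{eq:expand} holds. Moreover:
\begin{enumerate}[label=(\roman*)]
\item If $\xi$ is exact on $\Pi_\lambda$, then $b_\xi(\tau)=0$ for $0<Q(\tau)\le\lambda$. If $\xi$ has a density in $L^2(G)$, then $\sum_{Q(\tau)=\lambda_j}b_\xi(\tau)$ is the squared norm of its projection onto $E_{\lambda_j}$.
\item We have $a_R(\tau)\ge0$, with equality if $Q(\tau)>4R^2$.
\item As $R\to\infty$, $\sup_\tau\big|a_R(\tau)-w_r(\sqrt{Q(\tau)}/R)\big|\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the orthogonality of characters, $k_R^2/D_R=\sum_\tau a_R(\tau)d_\tau\chi_\tau$, and $a_R(0)=1$. Inserting this in
\[
\tr M(\xi)^2=\iint k_R(x^{-1}y)^2\dd\xi(x)\dd\xi(y)
\]
gives \eqref{eq:expand}. Part (i) follows from the Peter--Weyl theorem. Part (ii) holds because $k_R^2$ is the character of a representation and, by the proof of Theorem~\ref{thm:main}(a), belongs to $\Pi_{4R^2}$.

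For (iii), let $B$ be the unit ball of the Lie algebra $\mathfrak g$. The local Weyl law \citep{Hormander1968} states that $D_R\sim(2\pi)^{-r}|B|\operatorname{vol}(G)R^r$ and that
\[
\frac{k_R(\exp(Z/R))}{D_R}\longrightarrow k(Z)=\frac1{|B|}\int_B\ee^{\ii\langle\zeta,Z\rangle}\dd\zeta,
\]
locally uniformly in $Z\in\mathfrak g$. In the coordinates $x=\exp(Z/R)$, the density of the probability measure $D_R^{-1}k_R^2\,\mu_G$ therefore converges locally uniformly to $\nu=(2\pi)^{-r}|B|k^2$. By Plancherel's theorem,
\begin{equation}\label{eq:fourier}
\int_{\mathfrak g}\nu(Z)\,\ee^{-\ii\langle\zeta,Z\rangle}\dd Z=w_r(\|\zeta\|).
\end{equation}
In particular $\nu$ has integral one, so no mass is lost in the limit. Since $|\chi_\tau|\le d_\tau$, it follows that
\[
a_R(\tau)=\int_{\mathfrak g}\nu(Z)\,\frac{\bar\chi_\tau(\exp(Z/R))}{d_\tau}\dd Z+o(1),
\]
uniformly in $\tau$. The character formula of \citet[Chapter~5]{Kirillov2004} reads
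\[
j(Z)\,\frac{\chi_\tau(\exp Z)}{d_\tau}=\int_G\ee^{\ii\langle\Ad_g(\tau+\rho),Z\rangle}\dd\mu_G(g),
\]
where $j$ is continuous, does not depend on $\tau$, and satisfies $j(0)=1$. The normalized character and the integral on the right are both bounded by $1$, and they differ by at most $|j(Z)-1|$. Dominated convergence and \eqref{eq:fourier} now give $a_R(\tau)=w_r(\|\tau+\rho\|/R)+o(1)$, uniformly in $\tau$. Finally, $0\le\|\tau+\rho\|-\sqrt{Q(\tau)}\le\|\rho\|$, and $w_r$ is uniformly continuous.
\end{proof}

\end{document}
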